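\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{Evolutionarily stable reactive strategies can deter sabotage among three firms but not between two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

Firms that compete by crowdsourcing expose themselves to sabotage. An enumeration of reactive strategies, which respond only to what the opponent has done, suggested that repeated encounters hardly help. It covered two firms and one round of memory. We show that the number of firms is decisive. With two firms and cheap attacks, a reactive strategy of any finite memory that is neutrally stable against finite-state mutants tries to attack in every round. With three or more players, reactive strategies obey a folk theorem. Consider a finite game with observed actions, at least two actions per player, a strict Nash equilibrium, and a full-dimensional payoff set. When errors are rare, every outcome that all players strictly prefer to that equilibrium is approximated by a pure reactive strategy that is strictly evolutionarily stable against finite-state mutants. The strategy has finite memory and uses numbered players and a periodic clock. It needs no communication channel. The same construction sustains almost sabotage-free crowdsourcing among three or more firms, in an explicit region of small damage and cheap attacks.

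\newpage

A firm that opens its task to the crowd gains productivity and gives its rivals an opportunity to interfere. Naroditskiy et al.\ formalized this tradeoff as the crowdsourcing dilemma~\cite{Naroditskiy}. Later work proposed rating systems as a remedy~\cite{Lu}. A more basic question is whether firms that meet repeatedly can suppress sabotage by themselves.

Oishi, Cebrian, Abeliuk, and Masuda examined this question for two firms that occasionally make errors~\cite{Oishi}. They considered pure reactive strategies~\cite{NowakSigmund}, in which a firm responds to its rival's last action, and found 16 evolutionarily stable strategies (ESSs) within this class. When attacks are cheap, the ESSs on their list avoid sabotage, if at all, by giving up crowdsourcing. None of them spares an exposed rival. The enumeration could not tell whether this is caused by the short memory, by reactivity itself, or by something else.

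Reactive strategies are known to be fragile in two-player games. Subgame perfect reaction functions are trivial in standard duopoly models~\cite{Stanford}. In the prisoner's dilemma, nontrivial pure reactive equilibria are not robust to changes of the discount factors~\cite{KSS}. Randomization or continuous actions yield many cooperative reactive equilibria~\cite{KF,Glynatsi,Lesigang}. However, they rest on indifference. My best reply depends on what my opponent remembers, namely my own past, which is exactly what I ignore. Heller showed that the closely related belief-free equilibria are essentially never evolutionarily stable~\cite{Heller}.

In the present study, we show that this fragility is special to two players. We first prove that longer memory does not rescue reactive strategies in the two-firm game. Our main result is that, with three or more players and a periodic clock, they satisfy an approximate form of the Nash-threat folk theorem~\cite{Friedman}. We assume a strict single-shot equilibrium and full-dimensional payoffs. Every prescribed action is the unique best reply after every history, even for a mutant that remembers its own past. To our knowledge, this is the first folk theorem in reactive strategies with strict incentives.

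\section*{Results}

\subsection*{Model}

There are $N$ players. Player $p$ has a finite set $A_p$ of at least two actions and receives $u_p(a)$ when the action profile $a$ is implemented. In each round, every player intends an action. The implemented action is drawn, independently across players and rounds, from a fixed distribution that depends on the intended one. This distribution gives positive probability to every action and probability at least $1-\epsilon$ to the intended action, where $\epsilon<1/2$. The other players then see the \emph{realized action} $\theta_p(a)$ of player $p$. We say that \emph{actions are observed} if $\theta_p(a)=a_p$.

In the \emph{$N$-firm crowdsourcing game}, each firm decides whether to crowdsource or to work in-house. It also decides, for each rival, whether to attack that rival should the rival crowdsource. Crowdsourcing yields an independent productivity uniform on $(0,1)$, and in-house work yields zero. Each attack costs $q\in(0,1)$ and lowers the target's productivity by $d\in(0,1)$. The most productive firm wins a unit prize, with ties broken at random. A firm's realized action shows whether it crowdsourced and, for each rival, whether that rival was attacked, was spared, or worked in-house. All binary decisions err independently with the same probability. For $N=2$, this is the game of Ref.~\cite{Oishi}.

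A \emph{reactive strategy} with memory $n$ and period $T$ chooses a possibly mixed action as a function of two things: the realized actions of the \emph{other} players in the last $n$ rounds, and the round number modulo $T$, which we call the phase. The memory initially holds a fixed fictitious history. The strategies of Ref.~\cite{Oishi} are the pure ones with $n=T=1$.

Groups are drawn from an infinite population, and their members are assigned at random to seats $1,\dots,N$. The resident strategy $\sigma=(\sigma_1,\dots,\sigma_N)$ specifies a reactive strategy for each seat. Payoffs are long-run averages per round. Unless stated otherwise, a mutant may be any finite automaton, possibly stochastic, that reads all realized actions, including its own. We identify a mutant with $\sigma$ if, almost surely, its mixed action differs from that of $\sigma$ in only finitely many rounds.

We call $\sigma$ a \emph{strict ESS} if every other mutant earns strictly less than a resident does when grouped with $N-1$ residents. For $N=2$, we also use two weaker notions. Let $\pi(\xi,\sigma)$ be the payoff of $\xi$ against $\sigma$, averaged over seats. Then $\sigma$ is \emph{neutrally stable} if every mutant $\xi$ satisfies $\pi(\xi,\sigma)\le\pi(\sigma,\sigma)$ and, in case of equality, $\pi(\xi,\xi)\le\pi(\sigma,\xi)$. It is an \emph{ESS} if the last inequality is strict for $\xi\ne\sigma$.

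\subsection*{Two players}

\begin{theorem}\label{two}
Let $N=2$, and let $\sigma$ be reactive, with any finite memory and any period.
\begin{enumerate}
\item[(a)] If actions are observed and $\sigma$ is neutrally stable, then after every history the two mixed actions form a Nash equilibrium of the single-shot game with errors.
\item[(b)] In the crowdsourcing game with $q<d(2-d)/2$, a neutrally stable $\sigma$ intends to attack after every history.
\item[(c)] The conclusion of (b) also holds if $\sigma$ is assumed to be an ESS only against those finite-state mutants that read nothing but the opponent's realized actions.
\end{enumerate}
In symmetric games, these statements also hold when players are not told their seats.
\end{theorem}

Thus the pattern found in Ref.~\cite{Oishi} persists at every memory length, provided that mutants may have more memory than residents. Two reactive firms can coordinate on working in-house, because the rival's realized action reveals both crowdsourcing decisions. They cannot maintain a truce, because each attack is remembered only by its victim. Part (a) is close to Heller's instability theorem~\cite{Heller}; in our setting it needs no genericity assumption.

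\subsection*{Three or more players}

To cover hidden attack intentions, we need one definition. Let $B=\prod_pB_p$, where $B_p\subseteq A_p$ and $|B_p|\ge2$. We call $B$ \emph{legible} if each realized action of each player $p$ can be assigned a \emph{reading} in $B_p\cup\{?\}$ with the following property. Whenever at most one player acts outside $B$, the reading of $\theta_p(a)$ is $a_p$ if $a_p\in B_p$, and is ``?'' otherwise. If actions are observed, the set of all profiles is legible.

\begin{theorem}\label{folk}
Let $N\ge3$, let $e$ be a strict Nash equilibrium of the single-shot game, and let $B\ni e$ be legible. Assume that the convex hull of $u(B)$ has nonempty interior in $\mathbb{R}^N$. Let $\mu$ be a distribution on $B$ with $u_p(\mu)>u_p(e)$ for all $p$, and let $\eta>0$. Then there are a pure reactive strategy $\sigma$, with some period $T$ and memory $3T$, and numbers $\epsilon_0>0$ and $\delta_0<1$, such that the following hold for all $\epsilon\le\epsilon_0$.
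\begin{enumerate}
\item[(a)] $\sigma$ is a strict ESS.
\item[(b)] The long-run distribution of action profiles is within $\eta$ of $\mu$ in total variation.
\item[(c)] If payoffs are instead discounted by a factor $\delta\in[\delta_0,1)$, then any unilateral departure from $\sigma$, after any history and by a strategy of any complexity, strictly lowers the payoff of the player who departs. This also holds without errors.
\end{enumerate}
\end{theorem}

The linear public goods game shows how sharp the transition is. Each contribution costs one unit and gives every player $\beta/N$, where $1<\beta<N$. The payoff set is full-dimensional, and universal defection is a strict equilibrium that yields the minmax payoff zero. For $N=2$, the only reactive strategy that can be neutrally stable is unconditional defection. For every $N\ge3$ and rare errors, strict reactive ESSs approximate all feasible, strictly individually rational payoffs.

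\subsection*{Crowdsourcing without sabotage}

Consider the parameter region
\begin{equation}\label{region}
N\big((N-1)d\big)^{N-1}<1,\qquad N(N-1)q<1-(1-d)^N .
\end{equation}
For $N=2$, this is region (A) of Ref.~\cite{Oishi}, in which both firms crowdsource and attack in the single-shot game.

\begin{corollary}\label{crowd}
Let $N\ge3$, let $(d,q)$ satisfy Eq.~\eqref{region}, and let $\eta>0$. There is a pure reactive strategy, with finite memory and period, that is a strict ESS of the $N$-firm crowdsourcing game for all sufficiently small $\epsilon$. Under this strategy, all firms crowdsource and none attacks in at least a fraction $1-\eta$ of the rounds.
\end{corollary}

For example, take $d=0.2$ and $q=0.05$. Every neutrally stable reactive strategy for two firms always tries to attack, whereas three firms can stably crowdsource in peace almost all the time.

\subsection*{How the strategy works}

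Among three players, any fact about one player's past is known to the other two. They can act on it together, and the third player can check that they agree. Two obstacles remain.

First, the check must itself be checked, and so must the check of the check. The amount of checking must not grow from one stage to the next. We ask the checker to point only to the \emph{last} of $M$ rounds in which the other two disagreed. A true pointer is rewarded and a false one is fined, both in proportion to its position. The checker therefore has no reason to hide a disagreement. A pointer can be verified with $O(\log M)$ bits, so its verification fits into the next $M$ rounds.

Second, rewards and fines must be paid through actions that need incentives of their own. We pay them by lengthening or shortening spells of cooperation that collapse soon after the first lapse. However long a spell is, only its last few rounds need outside enforcement.

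\section*{Discussion}

We found that reactivity prevents the stable deterrence of cheap sabotage between two firms, but not among three or more. Larger groups are usually regarded as an obstacle to direct reciprocity~\cite{BoydRicherson}. For players who ignore their own conduct, a third player supplies a second witness to every action. The strategies of Theorem~\ref{folk} also remain stable if players cannot notice their own errors, because this only removes options from the mutants.

Several ingredients have precedents. Boyd observed that errors allow evolutionary stability in repeated games~\cite{Boyd}. The full-dimensionality condition is that of Fudenberg and Maskin~\cite{FM}. Ben-Porath and Kahneman proved a folk theorem when every player has two observers~\cite{BPK}. Kandori and Matsushima let each player's report determine the rewards of others~\cite{KM}, and McLean, Obara, and Postlewaite obtained uniformly strict incentives under private monitoring~\cite{MOP}. These three studies use costless public messages that the sender also remembers. Folk theorems for private monitoring that send messages through actions~\cite{HO,Sugaya} rely on indifference and on the recall of one's own actions. In our setting, messages are costly, subject to errors, and forgotten by their senders. The information structure is that of number-on-the-forehead communication~\cite{CFL}, and settling a dispute by pointing to one disagreement is an idea from refereed games~\cite{FK}. The new step is a finite scheme in which every action, including every act of checking, is strictly enforced by the same scheme.

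Theorem~\ref{folk} has limitations. It uses numbered seats and a common clock, which Ref.~\cite{Oishi} does not assume. Theorem~\ref{two} allows both, so they do not account for the contrast, but we do not know whether they can be removed. We have not treated payoffs between the minmax and Nash levels. Finally, the memory is long, the tolerated error rate depends on $\eta$, and we make no claim about how easily evolution finds these strategies.

\section*{Methods}

\subsection*{Calculation of payoff differences}

Under reactive strategies, play is a finite Markov chain whose state $z$ consists of the phase and the contents of the last $n$ rounds. Write $z'$ for the next state. If the chain has one recurrent class, the long-run payoff $v_p$ satisfies
\begin{equation}\label{poisson}
v_p+h_p(z)=\E[u_p+h_p(z')\mid z]
\end{equation}
for a function $h_p$ that is unique up to an additive constant~\cite{Puterman}. Fix a focal player. Suppose that it intends action $\alpha$ while the others follow $\sigma$, and put
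\[
Q_p(z,\alpha)=\E[u_p+h_p(z')\mid z,\alpha]-v_p-h_p(z).
\]
The terms in $h_p$ telescope over rounds. Hence, if the focal player uses any finite-state strategy, the long-run payoff of player $p$ is
\begin{equation}\label{difference}
v_p+\lim_{t\to\infty}\frac1t\sum_{k=1}^{t}\E\,Q_p(z_k,\alpha_k).
\end{equation}
We also use the fact that a finite Markov decision problem that is irreducible under every stationary policy has a pure stationary policy maximizing the long-run payoff among all policies~\cite{Puterman}.

\subsection*{Proof of Theorem~\ref{two}}

Because of errors, the chain is irreducible whenever the intended actions are functions of $z$. Let player 1 be focal. For (a) and (b), assume that $\sigma$ is neutrally stable. Changing $\sigma_1$ at a single state and using Eq.~\eqref{difference} shows that $Q_1\le0$. By Eq.~\eqref{poisson}, equality holds for every action that $\sigma_1$ uses.

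\emph{Step 1: $Q_1(z,\alpha)=0$ implies $Q_2(z,\alpha)=0$.} Otherwise, let $\sigma_1'$ play $\alpha$ at $z$ and follow $\sigma_1$ elsewhere. Against $\sigma_2$, it gives player 1 the payoff $v_1$ and player 2 a payoff $v_2+\Delta$ with $\Delta\neq0$. We construct an invader by a secret handshake~\cite{Robson}.

Fix for each player a nonconstant binary feature of its action that is always visible. In the crowdsourcing game, take whether it crowdsources. At each state, designate as unlikely a value of this feature that has probability at most $1/2$ under $\sigma$. In the first $k$ rounds, the mutant $\xi$ aims at the unlikely value, and so produces it with probability at least $1-\epsilon$. The opponent passes the test if it produces the unlikely value in more than a fraction $3/4-\epsilon/2$ of these rounds. For large $k$, the law of large numbers shows that a mutant passes with a higher probability than a resident.

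After the test, $\xi$ follows $\sigma_2$ in seat 2. In seat 1, it uses whichever of $\sigma_1$ and $\sigma_1'$ is better for the opponent if the opponent passed, and the other one if not. Then $\pi(\xi,\sigma)=\pi(\sigma,\sigma)$. Moreover, $\pi(\xi,\xi)-\pi(\sigma,\xi)$ equals $|\Delta|/2$ times the difference between the two passing probabilities. This is positive, a contradiction.

\emph{Step 2: $h_1$ and $h_2$ depend only on what both players remember.} Let $\omega$ consist of the phase and the last $n$ realized actions of player 1. Because $\sigma_2$ is a function of $\omega$, player 1 faces a Markov decision problem with state $\omega$. It has an optimal policy $\rho(\omega)$, which earns at least $v_1$ (cf.\ Refs.~\cite{PD,Glynatsi}). Equation~\eqref{difference}, irreducibility, and $Q_1\le0$ give $Q_1(z,\rho(\omega))=0$ for all $z$. By Step 1, the same holds for $Q_2$.

Therefore $h_1$ and $h_2$ also solve Eq.~\eqref{poisson} for the pair $(\rho,\sigma_2)$. For this pair, $\omega$ is itself a Markov chain and determines the expected payoffs. By uniqueness, $h_1$ and $h_2$ are functions of $\omega$. Exchanging the players shows that they are also functions of the phase and the realized actions of player 2.

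\emph{Parts (a) and (b).} With observed actions, the two players' pasts can be varied separately. Hence $h_p$ depends only on the phase. Maximizing $Q_1$ then amounts to maximizing the current payoff, and likewise for player 2. This proves (a).

In the crowdsourcing game, either firm's attack in any round can be changed without changing the other firm's realized action. Hence $h_p$ depends only on the phase and the crowdsourcing decisions, and the decision to attack affects $Q_1$ only through the current payoff. Attacking a crowdsourcing rival gains $d(2-d)/2-q>0$ for a firm that crowdsources, whether or not it is attacked itself. It gains $d-q>0$ for a firm that works in-house. The rival crowdsources with positive probability, so intending to spare it is never optimal. This proves (b).

\emph{Part (c).} Suppose that a mutant $\xi$ differs from $\sigma$ in one seat only and that $\pi(\xi,\sigma)=\pi(\sigma,\sigma)$. Then $\pi(\xi,\xi)=\pi(\sigma,\xi)$, as in Selten's argument~\cite{Selten}. So every admissible mutant that differs in one seat must earn strictly less than $\sigma$. We show that $\sigma$ ignores attacks, adapting an independence argument of Matsushima~\cite{Matsushima}.

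Suppose that it does not. Call a time \emph{blank} if nobody crowdsourced in the preceding $n$ rounds. Choose the least $k\le n$ for which the following occurs, at some phase and in some seat, say seat 1. A blank time is followed by $k$ rounds with crowdsourcing decisions $g$ of the two firms, and two sequences $y,y'$ of realized attacks of firm 2 in these rounds lead $\sigma_1$ to different mixed actions. By minimality, somebody crowdsources in the first round of $g$, and neither firm responds to attacks during these $k$ rounds. Given $g$, the attacks $x$ of firm 1 in these rounds are therefore independent of those of firm 2 and of the play before the blank time.

Consider the mutant that runs $\sigma_1$, but overwrites $y$ by $y'$ in its memory whenever a blank time of this phase has just been followed by $(g,y)$. By the choice of $g$, no other overwriting occurs during such a stretch. At a blank time, all previously overwritten entries have left the memory. The remembered state thus evolves as under $\sigma$, except for jumps from $(g,x,y)$ to $(g,x,y')$. Telescoping Eq.~\eqref{poisson} shows that the mutant's gain is a positive frequency times
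\[
\E_x\big[h_1(g,x,y')-h_1(g,x,y)\big].
\]
The mutant that overwrites $y'$ by $y$ gains a positive multiple of the opposite number. One of the two earns at least as much as $\sigma$, a contradiction.

Hence $\sigma$ ignores attacks. Consider the mutant that keeps the crowdsourcing rule of $\sigma$ and always intends to attack. By the calculation for (b), it earns strictly more than $\sigma$ unless it equals $\sigma$. This proves (c).

\emph{Unknown seats.} In a symmetric game without seats, mutants can create them. After the test, if there is one, a mutant follows $\sigma$ until both players have realized one fixed action for $n$ consecutive rounds. In the crowdsourcing game, this action is in-house work. It continues to follow $\sigma$ until exactly one player shows the binary feature, and assigns seat 1 to that player. The wait is almost surely finite. By symmetry, each seat has probability $1/2$, independently of the test. In the crowdsourcing game, this rule needs only the opponent's realized actions. All the payoff comparisons above are unchanged. \qed

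\subsection*{Construction of the strategy in Theorem~\ref{folk}}

Normalize the payoffs so that $u_p(e)=0$ and $|u_p|\le1$. Let $\gamma\in(0,1]$ be the smallest loss from a unilateral deviation from $e$. Fix $s\in B$ with $s_p\ne e_p$ for all $p$.

Choose an integer $H$ and $N$ \emph{cycles} $c^1,\dots,c^N$. Each is a sequence of $H$ profiles in $B$ that ends with $s$ and whose empirical distribution is within $\eta/3$ of $\mu$. We require that their total payoff vectors $w^1,\dots,w^N$ be linearly independent and have positive entries. This is possible because the payoffs of distributions near $\mu$ fill a set with nonempty interior. We pick a basis in that set and approximate the corresponding distributions by rational ones with positive mass on $s$.

\emph{Row $p$} is the sequence of readings of player $p$. Every player other than $p$ knows it. Players 1, 2, and 3 are \emph{officers}, with indices taken modulo 3. \emph{Record $i$} consists of row $i$ and the rows of all non-officers. It is known to both officers other than $i$.

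Each period consists of two exchanges, three claims, and $3N$ spells, in this order. We call the exchanges and claims the \emph{talk}. Their lengths depend on a large integer $L$, chosen below.

\paragraph{Spells.} There is one spell for each officer $i$ and each $m\le N$. It lasts $L$ cycles of $H$ rounds. Its \emph{quota} $\lambda\in\{1,\dots,L-1\}$ is a function of record $i$ at the end of the talk, defined in Eq.~\eqref{quota}. A player \emph{conforms} in a cycle if its row agrees with $c^m$ throughout that cycle. Player $p$ is \emph{active} in cycle $r$ if
\begin{itemize}
\item all other players conformed in all earlier cycles of this spell, and
\item $r\le\lambda$, in case $p$ is an officer other than $i$.
\end{itemize}
An active player follows $c^m$, and an inactive player plays $e_p$.

Let $\phi_p$ be the first cycle in which $p$ does not conform, or $L+1$ if there is none. The numbers $\lambda,\phi_1,\dots,\phi_N$ determine all prescribed actions in the spell. They also determine the last cycle $\tau\ge1$ in which somebody is active. A \emph{fault} of $p$ is a round in which row $p$ differs from the prescribed action. Let $f_p\le2H$ be the number of faults of $p$ in cycles $\tau-1$ and $\tau$, where cycle 0 is empty. Let $F_{p,i}\le 2NH$ be the sum of $f_p$ over the spells of officer $i$.

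\paragraph{Exchanges.} In a round of the talk, the \emph{digit} in row $p$ is 1 if the reading is $s_p$, and 0 otherwise. A \emph{statement from record $i$} transmits a binary word of fixed length that is a function of record $i$. The other two officers spell it simultaneously, playing $s$ then $e$ for a one, and $e$ then $s$ for a zero. Everybody else plays $e$. Without errors, the total payoff from a statement does not depend on the word. If $j$ is a speaker, the first digit of each pair in row $j$ gives record $j$ a \emph{copy} of the word.

An exchange consists of three statements, one from each record. All three words are computed before the exchange starts. Number the rounds of the two statements from record $i$ in a period by $1,\dots,M$. Such a round is \emph{discordant} if the digits of its two speakers differ.

\paragraph{Claims.} The claim of officer $i$ lasts $M$ rounds. In its $\ell$th round, $i$ plays $s_i$ if $\ell$ is the last discordant round of the current period's statements from record $i$. Otherwise $i$ plays $e_i$. All others play $e$. Let $\chi_i$ be the last round of the claim with digit 1 in row $i$, or 0 if there is none. Its \emph{score} is
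\[
R_i=\begin{cases}\chi_i&\text{if round $\chi_i$ of those statements is discordant},\\-\chi_i&\text{otherwise}.\end{cases}
\]

\paragraph{The words.} All words concern the previous period. The first word from record $i$ lists $\chi_i$, the value of $\phi_i$ in every spell, and the quotas of the spells of officer $i$. After the first exchange, each record thus has values, original or copied, for every $\chi$, $\phi$, and $\lambda$, and hence for every $\tau$. The second word from record $i$ uses these values. It lists the readings in row $i$ during cycles $\tau-1$ and $\tau$ of every spell. For each officer $j\neq i$, it also gives the digit in row $i$ at round $\chi_j$ of the statements from record $j$. Missing entries and out-of-range copies are replaced by fixed admissible values.

After the second exchange, record $i+1$ evaluates the previous period's $R_i$ and $F_{p,i}$ from its own data and its copies. Denote the results by $\hat R_i$ and $\hat F_{p,i}$. They always satisfy $|\hat R_i|\le M$ and $0\le\hat F_{p,i}\le2NH$. They are correct if the current exchanges are free of errors, whatever happened before.

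\paragraph{Transfers and quotas.} In the talk, the reading $e_p$ is always \emph{regular}. The reading $s_p$ is regular when $p$ is a speaker or is making its claim. Let $I_p$ count all other readings in row $p$ during the current talk. Put
\[
K=10NH,\qquad K'=(6NH+1)K .
\]
At the end of the talk, record $i$ determines a \emph{transfer} to each player $p$:
\begin{equation}\label{transfer}
\begin{split}
X^i_p={}&-K\hat F_{p,i-1}-KI_p\,\mathbf 1[\text{row $p$ belongs to record $i$}]\\
&+K\hat R_{i-1}\,\mathbf 1[p\text{ is officer }i-1]-K'\chi_i\,\mathbf 1[p\text{ is an officer other than }i].
\end{split}
\end{equation}
Here $\chi_i$ refers to the current period. Write $X^i=\sum_my_mw^m$, and give the $m$th spell of officer $i$ the quota
\begin{equation}\label{quota}
\lambda=L-\lceil\sqrt L\,\rceil+\lfloor y_m\rfloor .
\end{equation}

Encode each number in the first words with $\lceil\log_2(L+2)\rceil$ bits. The length of the second words does not depend on $L$. Thus $M=O(\log L)$, and $M\le L$ for large $L$, so that $\chi_i$ fits into its bits. The talk has $6M$ rounds, and all transfers are $O(\log L)$. For large $L$, Eq.~\eqref{quota} therefore always gives $1\le\lambda\le L-1$. The period is $T=6M+3NHL$. Fix $L$ so large that, in addition,
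\begin{equation}\label{share}
3NH\big(L-\lceil\sqrt L\,\rceil\big)/T>1-\eta/3 .
\end{equation}

\paragraph{Reactivity and memory.} A speaker uses another officer's record. A claimant uses the rows of the other two officers. In a spell, a player uses the other players' rows and possibly a quota from another officer's record. So nobody uses its own row.

The quotas of period $\nu$ depend only on readings in periods $\nu-1$ and $\nu$, because record $i$ judges the spells of officer $i-1$ from copies of their quotas. The words of period $\nu$ then depend only on periods $\nu-2$, $\nu-1$, and $\nu$. Memory $3T$ suffices.

\subsection*{Incentives without further errors}

Fix an arbitrary history of readings. We compare two continuations, both free of errors. In the first, everybody follows $\sigma$. In the second, player $p$ takes a different action in the current round, and otherwise everybody follows $\sigma$. By legibility, all prescribed actions are read correctly in both continuations, and the deviation is read differently from the prescribed action.

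We use three facts about a spell. First, inactivity is permanent. Second, if somebody is inactive, then at least two players are; here we use $N\geq3$. Third, if an inactive player follows $\sigma$ in the last round of a cycle, then it fails to conform, so nobody is active in the next cycle.

\begin{lemma}\label{spell}
Suppose that the deviation occurs in a spell. Then either $p$ loses at least $\gamma$ in that spell and $f_1,\dots,f_N$ are unchanged, or $p$ gains at most $4H$ in that spell and $f_p$ rises by at least one.
\end{lemma}

\begin{proof}
Let $r$ be the current cycle. If nobody is active in it, then everybody is prescribed $e$ for the rest of the spell, and $\tau<r$. The first alternative holds.

If some but not all players are active, there is an inactive player other than $p$. So $\tau=r$ in both continuations. Only the payoff of the current round changes, and $f_p$ rises by one.

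If all are active, there were no faults in earlier cycles. Let $x$ be the number of faults of $p$ so far in cycle $r$. Without the deviation, $f_p\le x$. With it, the others are inactive in cycle $r+1$, so $\tau\in\{r,r+1\}$ and $f_p=x+1$. With the deviation, $p$ earns at most $2H$ in the rest of the spell. Without it, $p$ earns at least $-2H$. Indeed, the rest of cycle $r$ pays at least $-H$, and each later cycle in which all are active pays $w^m_p>0$. At most one later cycle has both active and inactive players, and all remaining cycles pay zero.
\end{proof}

In a spell without errors or deviations, everybody is active for $\lambda$ cycles. Exactly two officers are inactive in the next cycle, and everybody is inactive thereafter. The spell pays $\lambda w^m$ plus a constant. By Eq.~\eqref{quota}, if all spells of a period are of this kind, they pay player $p$
\begin{equation}\label{payment}
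\text{constant}+X^1_p+X^2_p+X^3_p-\zeta,\qquad 0\le\zeta\le3NH,
\end{equation}
where $\zeta$ is a rounding term determined by the transfers.

\begin{lemma}\label{oneshot}
After any history, the deviation lowers the total payoff of $p$ by at least $\gamma$.
\end{lemma}

\begin{proof}
Let the deviation occur in period $\nu$. Period $\nu+1$ has no discordant rounds, no irregular readings, and no faults. Its talk pays the same in both continuations. Its transfers consist only of the correctly evaluated faults and scores of period $\nu$. From period $\nu+2$ on, all transfers vanish, and each period pays the same in both continuations. We therefore compare only periods $\nu$ and $\nu+1$.

\emph{Case 1: the deviation occurs in a spell.} The other spells and the scores of period $\nu$ are unaffected. In the first alternative of Lemma~\ref{spell}, no transfer changes and $p$ loses at least $\gamma$. In the second, Eqs.~\eqref{transfer} and~\eqref{payment} bound the gain by $4H-K+3NH\le-1$.

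In the remaining cases, the deviation occurs in the talk. The spells of period $\nu$ then have no faults in either continuation, and the deviation does not lower $I_p$.

\emph{Case 2: $p$ is neither a speaker nor the claimant in this round, or its digit is unchanged.} Then the reading is irregular, so $I_p$ rises by one. No other quantity in Eq.~\eqref{transfer} changes, and neither does the rest of the talk. The gain is at most $2-K+3NH\le-1$.

\emph{Case 3: $p$ is officer $i$ and changes its digit in round $\ell$ of its claim.} Let $\ell^*$ be the last discordant round, or 0 if there is none. If $\ell<\ell^*$, then $i$ plays $s_i$ instead of $e_i$, and $\chi_i=\ell^*$ in both continuations. No transfer changes. Because all others play $e$ in this round, $i$ loses at least $\gamma$.

If $\ell=\ell^*$, following $\sigma$ gives $R_i=\ell$. The deviation gives $\chi_i<\ell$ and hence $R_i\le\ell-1$. If $\ell>\ell^*$, following $\sigma$ gives $\chi_i<\ell$ and hence $R_i\ge-(\ell-1)$. The deviation gives $R_i=-\ell$. In both situations the score falls by at least one. The value of $\chi_i$ enters the transfers to $i$ only through this score. Allowing for rounding in two periods, the gain is at most $2-K+6NH\le-1$.

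\emph{Case 4: $p$ is officer $j$ and changes its digit in round $\ell$ of the statements from record $i$.} Two speakers are always prescribed the same digit. So round $\ell$ becomes discordant, and no other round of any statement changes its status. The claims, which are still to come, give $\chi_i=\ell$ with the deviation and $\chi_i<\ell$ without it. The other two claims and their scores are unchanged. Thus the last term of Eq.~\eqref{transfer} costs $j$ at least $K'$.

The deviation may also corrupt a copy in record $j$. The rows other than $j$ are the same in both continuations during the first exchange. During the second, they can differ only in the statement from record $j$. Record $j+1$ does not use that statement to compute $\hat R_j$, so $\hat R_j$ is unchanged. The three numbers $\hat F_{j,1},\hat F_{j,2},\hat F_{j,3}$ may change, which gives $j$ at most $6NHK$.

In the talk itself, $j$ gains at most 2 in the current round and at most 2 during the claim of $i$. The rest of the current exchange is unchanged, and a later exchange pays the same whatever its words are. Allowing for rounding in two periods, the total gain is at most
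\[
-K'+6NHK+4+6NH=4-4NH\le-1 . \qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{folk}}

Let the state $z$ consist of the phase and the last $3T$ profiles of readings. Start from any state in period $\nu$, and let there be no errors. All transfers vanish from period $\nu+2$ on, so play from period $\nu+3$ on does not depend on the initial state. Two copies of the chain with the same phase therefore meet within $6T$ rounds.

With errors, run two such copies independently until they meet, and together afterwards. In each stretch of $6T$ rounds, they meet with probability at least $(1-\epsilon)^{12NT}$, which exceeds $1/2$ for small $\epsilon$. In particular, the chain has one recurrent class.

Let $U_k(z,\alpha)$ be the expected payoff of $p$ after $k$ rounds if $p$ intends $\alpha$ at $z$ and all other choices follow $\sigma$. Put
\[
D_p(z,\alpha)=\sum_{k\ge0}\delta^k\big[U_k(z,\alpha)-U_k(z,\sigma_p(z))\big].
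\]
By the coupling, the series converges uniformly for $\delta\in[0,1]$ and small $\epsilon$. As $\epsilon\to0$ and $\delta\to1$, each term tends to its error-free, undiscounted value, uniformly over the error distributions. There are finitely many triples $(p,z,\alpha)$. By Lemma~\ref{oneshot}, there are thus $\epsilon_0>0$ and $\delta_0<1$ such that
\begin{equation}\label{margin}
D_p(z,\alpha)\le-\gamma/2\qquad\text{for all }\alpha\ne\sigma_p(z),\quad 0\le\epsilon\le\epsilon_0,\quad\delta_0\le\delta\le1 .
\end{equation}
Also, $D_p(z,\sigma_p(z))=0$.

For $\delta=1$, iterating Eq.~\eqref{poisson} along the coupled chains gives $D_p=Q_p$, with $p$ as the focal player. A finite-state mutant that is not identified with $\sigma$ departs from it in a positive expected fraction of the rounds. By Eqs.~\eqref{difference} and~\eqref{margin}, it earns strictly less. This proves (a).

For $\delta<1$, the same telescoping shows that, from any history, the discounted gain of an arbitrary strategy over $\sigma_p$ is $\E\sum_{k\ge0}\delta^kD_p(z_k,\alpha_k)$. Equation~\eqref{margin} proves (c).

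As $\epsilon\to0$, the stationary distribution tends to the unique stationary distribution of the error-free chain. In that chain all transfers vanish. By Eq.~\eqref{share}, more than a fraction $1-\eta/3$ of the rounds then belong to complete cycles $c^m$, each within $\eta/3$ of $\mu$. Reducing $\epsilon_0$ if necessary proves (b). \qed

\subsection*{Proof of Corollary~\ref{crowd}}

Let $e_p$ be to crowdsource and attack all rivals, let $s_p$ be to crowdsource and attack none, and put $B_p=\{e_p,s_p\}$. Read a firm as $e_p$ or $s_p$ if it crowdsourced, some rival crowdsourced, and it attacked all or none of the crowdsourcing rivals, respectively. Otherwise read it as ``?''. Suppose that at most one firm acts outside $B$. That firm's action is fully visible, and every other firm has a crowdsourcing rival because $N\ge3$. So $B$ is legible.

Next, we show that $e$ is a strict equilibrium. Against $e$, a firm that crowdsources and spares $k$ rivals earns
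\[
G(k)=\int_0^1x^{N-1-k}\max\{x-d,0\}^k\,dx-(N-1-k)q .
\]
This sequence is convex in $k$. The second inequality in Eq.~\eqref{region} states that
\[
G(N-1)=\frac{(1-d)^N}{N}<\frac1N-(N-1)q=G(0).
\]
Hence $G(k)<G(0)$ for all $k\ge1$.

A firm that works in-house and attacks $k$ rivals earns
\[
J(k)=\big((N-1)d\big)^k\big((N-2)d\big)^{N-1-k}-kq,
\]
which is also convex in $k$. The first inequality in Eq.~\eqref{region} gives $J(N-1)<G(0)$. It also gives $d<1/N$, because $N(1-1/N)^{N-1}\ge1$. Therefore
\[
J(0)<\frac1N\Big(1-\frac1{N-1}\Big)^{N-1}<\frac1N\Big(1-\frac1N\Big)^N<\frac{(1-d)^N}{N}<G(0).
\]
So $J(k)<G(0)$ for all $k$, and $e$ is strict.

Finally, suppose that firm $p$ alone plays $s_p$ while the others play $e$. It earns $G(N-1)<G(0)$. Each other firm wins with the same probability, which exceeds $1/N$, and so earns more than $G(0)$. The differences between these $N$ payoff vectors span the hyperplane of vectors with sum zero. In addition, $u(s)-u(e)=(N-1)q\,(1,\dots,1)$. Thus $u(B)$ is full-dimensional, and every firm strictly prefers $s$ to $e$. Theorem~\ref{folk}, with $\mu$ concentrated on $s$, completes the proof. \qed

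\end{document}
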